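# A Short Proof of Prescribed Performance in Distance-Based Formation Control of Higher-Order Agents on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the formation control theorem of Schaa, Charitidou, Dimarogonas and Berger. It concerns unknown nonlinear agents of order $r\ge2$ that communicate over a tree, one of them being linked to a virtual leader whose trajectory and derivatives are bounded. If the initial errors lie in their funnels, then their controller keeps every edge length in its funnel and all signals bounded. We write the closed loop as a cascade of perturbed gradient flows and bound every stage by the same linear differential inequality. The argument extends to rigid frameworks under an explicit uniform bound on the rigidity matrix. It also extends to centroid tracking if, in addition, the nonlinearities, the reference velocity and its derivatives are bounded. An example shows that the uniform bound cannot simply be dropped.

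## 1. Introduction

In formation control, a team of agents has to attain a geometric pattern although each agent has information only about its neighbors; see [9] for a survey. In the distance-based version of the problem, the pattern is specified by the lengths of the edges of a communication graph. Gradient laws for this problem were analyzed for trees in [5] and for infinitesimally rigid frameworks in [7], the latter on the basis of rigidity theory [1].

These results are asymptotic. Bounds that hold at all times can be enforced by funnel control [6] or by prescribed performance control [2]. Such bounds on inter-agent distances were obtained in [12] for rigid bodies on trees, in [8] for single integrators on rigid frameworks, and in [4] for first-order agents with a virtual leader. Schaa, Charitidou, Dimarogonas and Berger [10] treated unknown nonlinear agents of any order $r\ge2$. Their main result, [10, Theorem 3.1], concerns trees, and they adapt its proof to rigid frameworks and to centroid tracking.

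That proof, the only one we are aware of, is long. It imports an estimate from [3] and differentiates a barrier function edge by edge. It then selects the edge closest to the funnel boundary and treats the two boundaries separately. Two inductions bound the higher derivatives, and two exit-time arguments bound the barrier and the input.

In this work we prove the same theorem, for the same controller, from three observations.

1. With the error variables as coordinates, every stage of the closed loop has the form $\dot y=-\nabla P+v$. One estimate therefore bounds the auxiliary errors, the barrier and the input.
2. The squared norm of the control term of an edge is a polynomial of degree six in its barrier term, while the competing terms have degree at most three. No choice of edge and no case distinction is needed.
3. The higher derivatives of the positions are polynomials in quantities already known to be bounded, so they need no estimates of their own.

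The barrier function and the order in which the signals are bounded are those of [10]. The basic estimate, Lemma 2.1, is a time-varying form of Sontag's computation for perturbed gradient flows [11, Theorem 2]. Lemma 2.2 is an elementary form of the injectivity of the incidence matrix of a tree, used in [5, 10, 12]. Triangular changes of coordinates are familiar from backstepping, and a linear one appears in [3]. Our proof of the tree theorem quotes only the standard existence theorem for ordinary differential equations.

Section 2 contains the two lemmas and the problem formulation. Section 3.1 proves the tree theorem. Sections 3.2 and 3.3 treat rigid frameworks and centroid tracking. There our statements differ from those of [10], for reasons explained in those sections and in Section 4. Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the essential supremum norm. For a function $P(t,y)$, the symbol $\nabla P$ is the gradient in $y$, and $\partial_tP$ is the derivative in $t$ at fixed $y$. The space $C_b^k$ consists of the $C^k$ functions on $\mathbb R_{\ge0}$ whose derivatives of orders $0,\dots,k$ are bounded.

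## 2. Preliminaries and Problem Formulation

### 2.1. Perturbed Gradient Flows

We use Carathéodory's theorem [13, §10, Theorem XX] in the following form. Let a vector field on a relatively open set $\mathcal D\subseteq\mathbb R_{\ge0}\times\mathbb R^q$ be measurable in $t$. Suppose that on each compact subset of $\mathcal D$ it is bounded and Lipschitz in the state. Then each $(0,y^0)\in\mathcal D$ determines a unique maximal solution, defined on some interval $[0,\tau)$. If $\tau<\infty$, its graph lies in no compact subset of $\mathcal D$.

**Lemma 2.1.** *Let $P$ be a $C^1$ function on a relatively open subset of $\mathbb R_{\ge0}\times\mathbb R^q$ containing the graph of a locally absolutely continuous $y:[0,\tau)\to\mathbb R^q$. Suppose that $\dot y=-\nabla P(t,y)+v(t)$ almost everywhere, with $v$ bounded. Suppose also that, for some $\alpha>0$ and $c\ge0$,*

$$\partial_tP+\alpha P\le\tfrac12\|\nabla P\|^2+c\tag{2.1}$$

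*on the graph of $y$. Then, for all $t\in[0,\tau)$,*

$$P(t,y(t))\le\max\big\{P(0,y(0)),\ (c+\tfrac12\|v\|_\infty^2)/\alpha\big\}.$$

*Proof.* For $p(t)=P(t,y(t))$ we have, almost everywhere,

$$\dot p=\partial_tP-\|\nabla P\|^2+\langle\nabla P,v\rangle\le\partial_tP-\tfrac12\|\nabla P\|^2+\tfrac12\|v\|^2\le-\alpha p+c+\tfrac12\|v\|_\infty^2 .$$

Multiply by $e^{\alpha t}$ and integrate. ∎

### 2.2. Graphs with Tree Structure

Let $V=\{1,\dots,m\}$ index the agents and let $L$ denote the leader. Let $\tilde G$ be a simple undirected graph on $V\cup\{L\}$, with adjacency written $i\sim j$. The set $E$ contains one ordered pair $(i,j)$ for each edge, the edges at the leader being written $(i,L)$.

**Lemma 2.2.** *Let $\tilde G$ be a tree, and let vectors $\xi_{ij}=-\xi_{ji}\in\mathbb R^n$ be given for $i\sim j$. Put $\xi_i^\star=\sum_{j\sim i}\xi_{ij}$ and $\xi^\star=(\xi_i^\star)_{i\in V}$. Then $\sum_{E}\|\xi_{ij}\|^2\le m^2\|\xi^\star\|^2$.*

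*Proof.* Delete an edge $(i,j)$, and let $S\subseteq V$ be the resulting component that does not contain $L$. The edges inside $S$ cancel in $\sum_{k\in S}\xi_k^\star$, so this sum equals $\pm\xi_{ij}$. Hence $\|\xi_{ij}\|^2\le m\|\xi^\star\|^2$ for each of the $m$ edges. ∎

### 2.3. Rigid Frameworks

The following notions are not used in Section 3.1. For a configuration $\tilde x=(x_1,\dots,x_m,x_L)$ of points in $\mathbb R^n$, the rigidity matrix $R(\tilde x)$ is the Jacobian of $\tilde x\mapsto(\frac12\|x_i-x_j\|^2)_{(i,j)\in E}$. The framework $(\tilde G,\tilde x)$ is

- *rigid* if all nearby configurations with the same edge lengths are congruent to $\tilde x$;
- *minimally rigid* if it is rigid and deleting any edge destroys this property;
- *infinitesimally rigid* if $\ker R(\tilde x)$ contains only the velocities of rigid motions.

Infinitesimal rigidity implies rigidity [1]. Hence $R$ has full row rank at a minimally and infinitesimally rigid framework, since a dependent row could be deleted.

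### 2.4. Problem Formulation

The agents have positions $x_i\in\mathbb R^n$, stacked as $x\in\mathbb R^{mn}$, and dynamics

$$x_i^{(r)}=f_i\big(d_i(t),x_i,\dots,x_i^{(r-1)}\big)+u_i,\qquad i\in V.\tag{2.2}$$

Here $r\ge2$, the functions $f_i$ are $C^1$, and the disturbances $d_i$ are bounded and measurable. The values $x(0),\dots,x^{(r-1)}(0)$ are given. The leader follows a trajectory $x_L\in C_b^{r-1}$.

Each edge carries a desired length $d_{ij}$, tolerances $0<\zeta_{\min,ij}<d_{ij}$ and $\zeta_{\max,ij}>0$, and a function $\varphi_{ij}\in C_b^{r-1}$. We assume $\varphi_{ij}(0)=1$ and $\beta_{ij}\le\varphi_{ij}\le1$ for some $\beta_{ij}>0$. These quantities are symmetric in $i,j$. The control objective is

$$-\varphi_{ij}(t)\zeta_{\min,ij}<\|x_i(t)-x_j(t)\|-d_{ij}<\varphi_{ij}(t)\zeta_{\max,ij},\qquad(i,j)\in E.\tag{2.3}$$

This includes the edges at the leader, whose tolerances are called $\vartheta_{\min},\vartheta_{\max}$ in [10]. All of these assumptions follow from those of [10, Section 2.4].

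Put

$$z_{ij}=x_i-x_j,\quad s_{ij}=\|z_{ij}\|^2,\quad a_{ij}=(d_{ij}-\varphi_{ij}\zeta_{\min,ij})^2,\quad b_{ij}=(d_{ij}+\varphi_{ij}\zeta_{\max,ij})^2,$$

regarded as functions of $(t,x)$ with $x_L=x_L(t)$. Then (2.3) says that $(t,x(t))$ lies in the relatively open set

$$\Omega=\{(t,x)\in\mathbb R_{\ge0}\times\mathbb R^{mn}:\ a_{ij}<s_{ij}<b_{ij}\text{ for all }(i,j)\in E\}.$$

We have $a_{ij}\ge(d_{ij}-\zeta_{\min,ij})^2$ and $b_{ij}-a_{ij}\ge2d_{ij}\beta_{ij}\zeta_{\max,ij}$. So there are constants $\gamma,\Gamma>0$ such that, for all edges,

$$a_{ij}\ge\gamma,\qquad b_{ij}-a_{ij}\ge\gamma,\qquad b_{ij}\le\Gamma,\qquad a_{ij},b_{ij}\in C_b^{r-1}.\tag{2.4}$$

## 3. Main Results

### 3.1. Graphs with Tree Structure

We first recall the controller of [10]. For $i\sim j$, define on $\Omega$

$$T_{ij}=\frac1{(s_{ij}-a_{ij})(s_{ij}-b_{ij})},\qquad w_{ij}=2s_{ij}-a_{ij}-b_{ij},\qquad\xi_{ij}=T_{ij}^3w_{ij}z_{ij},$$

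and let $\xi_i^\star=\sum_{j\sim i}\xi_{ij}$ for $i\in V$. Given gains $k_{i,l}>0$ and $\theta_i>0$, the error variables and inputs are

$$e_{i,1}=\dot x_i-\xi_i^\star,\qquad e_{i,l+1}=\dot e_{i,l}+k_{i,l}e_{i,l}\quad(1\le l\le r-2),\tag{3.1}$$

$$u_i=-\frac{e_{i,r-1}}{\theta_i^2-\|e_{i,r-1}\|^2}.\tag{3.2}$$

A solution of the closed loop is a $C^{r-1}$ function $x$ with the given initial values such that $x^{(r-1)}$ is locally absolutely continuous and (2.2), (3.2) hold almost everywhere.

**Theorem 3.1** ([10, Theorem 3.1]). *In the setting of Section 2.4, let the agents form a tree and let the leader be adjacent to exactly one agent, so that $\tilde G$ is a tree. Assume that*

1. *(2.3) holds at $t=0$;*
2. *$\|e_{i,r-1}(0)\|<\theta_i$ for all $i\in V$.*

*Then the closed loop (2.2), (3.2) has a unique global solution $x:\mathbb R_{\ge0}\to\mathbb R^{mn}$, and*

- *a) $x,\dots,x^{(r-1)}$ and all $u_i$ are bounded;*
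- *b) (2.3) holds for all $t\ge0$ on every edge, including the edge at the leader.*

*Proof.* **Step 1: We write the closed loop as a cascade.** Let $e_l=(e_{i,l})_{i\in V}$. The definitions (3.1) read

$$\dot x=\xi^\star+e_1,\qquad\dot e_{i,l}=-k_{i,l}e_{i,l}+e_{i,l+1}\quad(1\le l\le r-2).\tag{3.3}$$

For $0\le l\le r-1$, let $\mathcal P_l$ be the set of functions of $(t,x,e_1,\dots,e_l)$, with $(t,x)\in\Omega$, whose components are polynomials in the entries of

$$z_{ij},\quad T_{ij},\quad e_1,\dots,e_l,\quad\text{and the derivatives of orders }0,\dots,l\text{ of }x_L,\,a_{ij},\,b_{ij}.$$

Then $\xi^\star\in\mathcal P_0$. Along (3.3) we therefore have $\dot z_{ij}\in\mathcal P_1$ and

$$\dot T_{ij}=-T_{ij}^2\,\tfrac{d}{dt}\big[(s_{ij}-a_{ij})(s_{ij}-b_{ij})\big]\in\mathcal P_1 .$$

By the product rule, differentiation along (3.3) maps $\mathcal P_{l-1}$ into $\mathcal P_l$ for $1\le l\le r-1$. Differentiating $\dot x=e_1+\xi^\star$ repeatedly thus gives functions $\Phi_l\in\mathcal P_l$ with

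$$x^{(l)}=e_l+\Phi_{l-1}\quad(1\le l\le r-1),\qquad x^{(r)}=\dot e_{r-1}+\Phi_{r-1}.\tag{3.4}$$

For $l\le r-1$, the function $\Phi_{l-1}$ is $C^1$ and does not involve $e_l,\dots,e_{r-1}$. So the first $r-1$ relations are a triangular, hence invertible, $C^1$ change of variables between $(x,\dot x,\dots,x^{(r-1)})$ and $(x,e_1,\dots,e_{r-1})$. In the new variables, the closed loop consists of (3.3) and

$$\dot e_{i,r-1}=-\frac{e_{i,r-1}}{\theta_i^2-\|e_{i,r-1}\|^2}+F_i,\qquad F_i=f_i\big(d_i(t),x_i,\dots,x_i^{(r-1)}\big)-(\Phi_{r-1})_i,\tag{3.5}$$

where the derivatives of $x_i$ are expressed by (3.4).

Carathéodory's theorem applies to (3.3), (3.5) on

$$\mathcal D=\{(t,x,e_1,\dots,e_{r-1}):\ (t,x)\in\Omega,\ \|e_{i,r-1}\|<\theta_i\text{ for all }i\in V\},$$

and this set contains the initial point by assumption. Let $[0,\tau)$ be the interval of the maximal solution. Below, a signal is called bounded if it is bounded on $[0,\tau)$.

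**Step 2: We bound the error variables.** By the definition of $\mathcal D$, we have $\|e_{i,r-1}\|<\eta_{i,r-1}:=\theta_i$. The function $P(y)=\frac12k_{i,l}\|y\|^2$ satisfies (2.1) with $\alpha=k_{i,l}$ and $c=0$. Applying Lemma 2.1 to (3.3) for $l=r-2,\dots,1$ in turn gives

$$\|e_{i,l}\|\le\eta_{i,l}:=\max\{\|e_{i,l}(0)\|,\ \eta_{i,l+1}/k_{i,l}\}.\tag{3.6}$$

**Step 3: We bound the $T_{ij}$.** Let $P(t,x)=\frac14\sum_ET_{ij}^2$. Since $\partial T_{ij}/\partial s_{ij}=-T_{ij}^2w_{ij}$ and $\nabla_{x_i}s_{ij}=2z_{ij}$, we have $\nabla P=-\xi^\star$. Thus $\dot x=-\nabla P+e_1$ with $e_1$ bounded, and it remains to check (2.1).

By Lemma 2.2, with $\kappa=m^2$,

$$\sum_E\|\xi_{ij}\|^2\le\kappa\,\|\nabla P\|^2.\tag{3.7}$$

Drop the edge indices. The identity $w^2=(b-a)^2+4(s-a)(s-b)$ and the bounds (2.4) give

$$\|\xi\|^2=s\big((b-a)^2T^6+4T^5\big)\ge\gamma^3|T|^6-4\Gamma|T|^5 .$$

Next, $\partial_t(\frac14T^2)=-\frac12T^3\,\partial_t[(s-a)(s-b)]\le C|T|^3$ for a constant $C$, because $z,\dot x_L,a,b,\dot a,\dot b$ are bounded on $\Omega$. Altogether,

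$$\partial_tP+P-\tfrac12\|\nabla P\|^2\le\sum_Eg(|T_{ij}|),\qquad g(\rho)=-\frac{\gamma^3}{2\kappa}\rho^6+\frac{2\Gamma}{\kappa}\rho^5+C\rho^3+\frac14\rho^2 .$$

The polynomial $g$ is bounded above, so (2.1) holds with $\alpha=1$. By Lemma 2.1, $P$ is bounded, and hence so is every $T_{ij}$.

**Step 4: We bound the states and the inputs.** All arguments of the polynomials $\Phi_l$ are now bounded. By (3.4), so are $\dot x,\dots,x^{(r-1)}$. The position $x$ is bounded because $x_L$ and the $z_{ij}$ are bounded and $\tilde G$ is connected. By continuity of $f_i$, each $F_i$ is bounded.

On the ball $\|y\|<\theta_i$, let $P(y)=\frac12\log\frac{\theta_i^2}{\theta_i^2-\|y\|^2}$. Then (3.5) reads $\dot e_{i,r-1}=-\nabla P(e_{i,r-1})+F_i$. From $\log\rho\le\rho-1$ we get

$$2P(y)\le\frac{\|y\|^2}{\theta_i^2-\|y\|^2}\le\theta_i^2\,\|\nabla P(y)\|^2,$$

which is (2.1) with $\alpha=\theta_i^{-2}$ and $c=0$. By Lemma 2.1, $\theta_i^2-\|e_{i,r-1}\|^2$ is bounded away from zero. Hence $u_i$ is bounded.

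**Step 5: We show that $\tau=\infty$.** The state is bounded, and the positive quantities $(s_{ij}-a_{ij})(b_{ij}-s_{ij})$ and $\theta_i^2-\|e_{i,r-1}\|^2$ are bounded away from zero. If $\tau$ were finite, the graph of the solution would lie in a compact subset of $\mathcal D$. So $\tau=\infty$, and a) and b) follow. Any other solution agrees with this one until it first leaves $\mathcal D$, and by continuity it therefore never leaves. ∎

**Remark 3.2.** The funnels enter the proof only through (2.4). In particular, the additional lower bound on $\beta_{ij}$ that [10] imposes when $\zeta_{\max,ij}<\zeta_{\min,ij}$ is not needed. Neither is the $r$-th derivative of $x_L$.

### 3.2. Rigid Frameworks

Apart from connectedness, the tree structure was used only for (3.7), and only along the solution. For a general graph, let $\mathcal A$ be the set of configurations $\tilde x$ with $-\zeta_{\min,ij}<\|x_i-x_j\|-d_{ij}<\zeta_{\max,ij}$ on all edges. Let $\mathcal A_0$ be its connected component containing $\tilde x(0)$. We assume:

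**(R)** There is $\mu>0$ such that $\lambda_{\min}(R(\tilde x)R(\tilde x)^\top)\ge\mu$ for all $\tilde x\in\mathcal A_0$.

**Theorem 3.3.** *Theorem 3.1 remains true if the tree is replaced by any connected graph $\tilde G$ for which (R) holds.*

*Proof.* Since $\varphi_{ij}\le1$, the maximal solution stays in $\mathcal A_0$. Let $\sigma=(T_{ij}^3w_{ij})_{(i,j)\in E}$. The blocks of $R^\top\sigma$ are $\xi_1^\star,\dots,\xi_m^\star$ and $-\sum_{i\in V}\xi_i^\star$. Hence

$$\sum_E\|\xi_{ij}\|^2\le\Gamma\|\sigma\|^2\le\frac\Gamma\mu\|R^\top\sigma\|^2\le\frac{\Gamma(m+1)}\mu\|\xi^\star\|^2 .$$

This is (3.7) with a different $\kappa$, and the proof of Theorem 3.1 applies. ∎

The proof of [10, Theorem 3.3] also uses an eigenvalue bound along the whole solution. Its hypotheses, however, provide that bound only near the desired framework, and they constrain the initial positions only through the edge lengths. Section 4 shows that this is not sufficient, which is why we state (R) explicitly.

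**Remark 3.4.** Condition (R) holds if the $d_{ij}$ are the edge lengths of a minimally and infinitesimally rigid framework $(\tilde G,\tilde x^\star)$, the tolerances are small enough, and $\tilde x(0)$ is close to the set $O$ of configurations congruent to $\tilde x^\star$.

To see this, note that $RR^\top$ is invariant under congruences and positive definite at $\tilde x^\star$. For small $\delta>0$, it is therefore uniformly positive definite on $\{\operatorname{dist}(\cdot,O)\le\delta\}$. By rigidity, for small $\delta$ no point of $\{\operatorname{dist}(\cdot,O)=\delta\}$ has edge lengths $d_{ij}$. This set is compact modulo translations, so it is disjoint from $\mathcal A$ once the tolerances are small. Then $\operatorname{dist}(\tilde x(0),O)<\delta$ implies $\mathcal A_0\subseteq\{\operatorname{dist}(\cdot,O)<\delta\}$.

### 3.3. Control of the Formation Centroid

Now remove the leader, so that $E$, $R$ and (R) refer to a graph on $V$. A reference velocity $v_c$ is prescribed for the centroid $x_c=\frac1m\sum_ix_i$, and the first error variable becomes $e_{i,1}=\dot x_i-\xi_i^\star-v_c$.

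**Theorem 3.5.** *Let all $f_i$ be bounded and let $v_c\in C_b^{r-1}$. Assume (R) and conditions 1 and 2 of Theorem 3.1. Then the closed loop has a unique global solution, (2.3) holds for all $t\ge0$, and $\dot x,\dots,x^{(r-1)}$ and all $u_i$ are bounded. Moreover, with the constants $\eta_{i,1}$ of Step 2,*

$$\|\dot x_c(t)-v_c(t)\|\le\frac1m\sum_{i\in V}\eta_{i,1}\qquad\text{for all }t\ge0.$$

*Proof.* In Step 1, replace $x_L$ by $v_c$ in the definition of $\mathcal P_l$. In Step 3, the perturbation becomes $(e_{i,1}+v_c)_{i\in V}$, which is bounded, and (3.7) follows from $R^\top\sigma=\xi^\star$ as in Theorem 3.3. In Step 4, boundedness of $x$ served only to bound $f_i$, which is now bounded by assumption. In Step 5, $x$ is bounded on a finite interval because $\dot x$ is. Finally, $\sum_i\xi_i^\star=0$ gives $\dot x_c-v_c=\frac1m\sum_ie_{i,1}$, and Step 2 yields the estimate. ∎

Compared with [10, Theorem 3.4], we have added (R) and the bounds on the derivatives of $v_c$, which enter the $\Phi_l$. We have also omitted the assertion that $x$ is bounded, because it fails in general. For $r=2$ and a constant $v_c$ with $\|v_c\|>\frac1m\sum_i\theta_i$, the estimate above forces $\|x_c(t)\|\to\infty$.

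## 4. Example

We show that (R) cannot be replaced by a condition near the desired framework alone. Let $n=2$, $m=4$ and

$$E=\{(1,L),(2,L),(2,1),(3,L),(3,1),(4,2),(4,3)\}.$$

For small $\varepsilon\ge0$, define the desired lengths by the points

$$x_L^\star=(-1,0),\quad x_1^\star=(1,0),\quad x_2^\star=(0,1),\quad x_3^\star=(0,2),\quad x_4^\star=\Big(\sqrt{(\tfrac32-\varepsilon)^2-\tfrac14},\ \tfrac32\Big).$$

Thus $d_{42}=d_{43}=\frac32-\varepsilon$. Each of the vertices $2,3,4$ is attached to earlier vertices by two non-parallel edges. Hence the seven rows of $R$ are independent, and the framework is minimally and infinitesimally rigid. This includes $\varepsilon=0$. So $RR^\top$ is uniformly positive definite on the configurations with $\|x_i-x_i^\star\|<\delta$ for all $i$, for some $\delta>0$ independent of small $\varepsilon$.

Now let $\varepsilon>0$ be small. Take all tolerances equal to $2\varepsilon<\delta$, as required in [10, Section 3.2], and let $\varphi_{ij}(t)=\varepsilon+(1-\varepsilon)e^{-t}$. Keep the leader at $x_L^\star$ and start from

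$$x_1(0)=x_1^\star,\quad x_2(0)=x_2^\star,\quad x_3(0)=(0,-2),\quad x_4(0)=(0,-\tfrac12).$$

Every initial length error is $0$ or $\varepsilon$, so condition 1 of Theorem 3.1 holds. Condition 2 holds for large $\theta_i$.

Suppose that a continuous motion satisfies (2.3) for all $t\ge0$. The triangles $L12$ and $L13$ never degenerate, so $x_2$ and $x_3$ stay on opposite sides of the line through $x_L$ and $x_1$. For large $t$, all length errors are below $4\varepsilon^2$, and these two triangles give $\|x_2-x_3\|=3+O(\varepsilon^2)$. The triangle inequality through $x_4$ gives $\|x_2-x_3\|\le3-2\varepsilon+8\varepsilon^2$. For small $\varepsilon$ this is a contradiction, so no controller achieves the objective.

## 5. Conclusion

In its error coordinates, the closed loop of [10] is a cascade of perturbed gradient flows. On trees, one differential inequality then gives global existence, the funnel constraints and boundedness of all signals. The graph enters only through connectedness and inequality (3.7), which holds for every tree and, under (R), for rigid frameworks.
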